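# Inertial block coordinate Krasnosel'skii–Mann iterations in cyclic order: sharp rates for contractions and a nonlinear triangular truncation inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic coordinate descent primal-dual algorithms rest on Krasnosel'skii–Mann iterations whose blocks are drawn independently. We study these iterations when the $m$ blocks are processed in sweeps instead. First we prove that the triangular truncation inequality for matrices holds for every Lipschitz map of a Euclidean space, and that its best constant is still $\frac1\pi\ln m+O(1)$. In a uniformly random order it holds in mean square with an absolute constant. Then, for $q$-contractions with $\kappa=1/(1-q^2)\ge 11$, we determine up to absolute factors the worst-case number of sweeps per digit of accuracy under the best constant parameters. Without inertia it is $\kappa^{3/2}\ln m$ in cyclic order, and $\kappa^{3/2}$ in mean square under random reshuffling. With the inertial step of Wen, Tang and Peng it is $\kappa^{5/4}$ in cyclic order. Thus inertia improves the exponent and removes the dependence on $m$. Finally, we give two applications to problems whose nonsmooth terms are block separable. (1) The logarithmic bounds for the cyclic proximal gradient method, known for quadratics, hold for all functions with a Lipschitz gradient. (2) An extrapolated cyclic method for primal-dual problems and Lipschitz monotone inclusions converges with a step of order $1/\ln m$ in place of $1/\sqrt m$.

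**MR(2000) Subject Classification** 47H09, 90C25, 65K05

## 1 Introduction

This paper concerns block coordinate methods for the problem
$$\min_{x\in\mathcal X} f(x)+g(x)+h(Dx),\tag{1.1}$$
where $f,g,h$ are proper, lower semicontinuous and convex, $f$ is smooth and $D$ is linear. Primal-dual splitting turns (1.1) into a fixed point problem for a nonexpansive operator $T$ on a product of $m$ Euclidean spaces. Building on the randomized iterations of [2] (see also [3]), Wen, Tang and Peng [1] proposed an inertial scheme. With constant parameters and one active block it reads
$$w^k=x^k+\alpha(x^k-x^{k-1}),\qquad x^{k+1}=w^k+\rho P_{j_k}(Tw^k-w^k).\tag{1.2}$$
Here $0\le\alpha<1$, $\rho>0$, and $P_j$ is the projection onto block $j$.

The scheme is meant for data processed chunk after chunk, and the inertial term is meant to make it faster. However, the theory in [1–3] draws the indices $j_k$ independently, and [1] proves no gain from inertia. For $\alpha=0$, Chow, Wu and Yin [4] treated cyclic orders. They obtained convergence with vanishing steps and, under quasi-strong monotonicity, a linear rate with a constant step that shrinks polynomially in $m$. We ask what sequential processing costs, and whether inertia reduces that cost. Our contributions are as follows.

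(I) During a sweep, each block of $T$ is evaluated at a different point. The usual estimate of the resulting error loses a factor $\sqrt m$. For matrices, triangular truncation reduces the loss to $\ln m$ [9, 11, 12]. We show that linearity is not needed: the best constant for all Lipschitz maps is $\frac1\pi\ln m+O(1)$. In a random order it is at most $6$ in mean square.

(II) Let $T$ range over all $q$-contractions, linear or not, and put $\kappa=1/(1-q^2)$. For $m\ge2$ and $\kappa\ge11$, the best constant parameters in (1.2) give the following worst-case numbers of sweeps per digit. Each entry is both an upper and a lower bound, up to absolute factors.

| Order of the blocks | Inertia | Sweeps per digit |
|---|---|---|
| cyclic | $\alpha=0$ | $\kappa^{3/2}\ln m$ |
| reshuffled (mean square) | $\alpha=0$ | $\kappa^{3/2}$ |
| cyclic | best $\alpha\in[0,1)$ | $\kappa^{5/4}$ |

The upper bounds in the first and last rows allow an arbitrary new permutation in every sweep. For $\alpha=0$ and fixed $q$, we also locate the threshold on $\rho$ between convergence and divergence in cyclic order. As $m\to\infty$, it is asymptotic to $\pi\sqrt{1-q^2}/(q\ln m)$.

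For comparison, independent uniform sampling needs $O(\kappa)$ groups of $m$ steps per digit, and the full iteration $x\mapsto Tx$ needs $O(\kappa)$ evaluations. Our lower bounds concern the scheme (1.2), not all algorithms.

(III) We apply (I) to composite optimization. The bounds of Beck and Tetruashvili [5] for cyclic block gradient descent contain a factor $m$. It was reduced to $\ln^2m$ for quadratic $f$ in [6, 7], while the worst-case bounds there for general $f$ remain polynomial in $m$. We obtain the logarithmic bound for every $f$ with a Lipschitz gradient. We also reduce the worst-case factor $\sqrt m$ in the extrapolated cyclic method of Song and Diakonikolas [8] to $\ln m$.

Section 2 fixes notation. Section 3 proves the truncation inequalities. Sections 4 and 5 study (1.2) without and with inertia. Section 6 contains the applications, and Section 7 concludes.

## 2 Preliminaries

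Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$, $m\ge2$, be a product of Euclidean spaces with the product inner product. A block diagonal preconditioner can be absorbed in the inner products of the factors. In the examples $\mathcal Z_j=\mathbb C=\mathbb R^2$, and $\mathrm i$ is the imaginary unit.

A *$q$-contraction* is a $q$-Lipschitz map $T:\mathcal Z\to\mathcal Z$ with $0<q<1$. Its fixed point is denoted by $x^*$. We write
$$\kappa=\frac1{1-q^2},\qquad \nu=\kappa^{-1/2},\qquad \Lambda_m=\frac{\ln m}\pi+4,\qquad \lambda_m=\max\Big\{\frac{\ln m}\pi-\frac12,\ \frac1{20}\Big\}.$$

**Definition 2.1.** A sequence $(j_k)_{k\ge0}$ is a *sweeping order* if each group $(j_{nm},\dots,j_{nm+m-1})$, called a *sweep*, is a permutation of $\{1,\dots,m\}$. It is *cyclic* if every sweep is $(1,\dots,m)$. It is *reshuffled* if the sweeps are independent uniform permutations.

**Definition 2.2.** For a permutation $\sigma$ and $x,x'\in\mathcal Z$, put
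$$x^{(i)}=x+\sum_{l\le i}P_{\sigma(l)}(x'-x),\qquad T^\sigma(x,x')=\sum_{i=1}^mP_{\sigma(i)}Tx^{(i-1)}.$$

Thus $T^\sigma(x,x')$ collects the values of $T$ seen by a sweep from $x$ to $x'$. If $T$ is a matrix and $\sigma$ is the identity, then $T^\sigma(x,x')-Tx$ is the strictly lower block triangular part of $T$ applied to $x'-x$.

**Definition 2.3.** For the cyclic or the reshuffled order, the *worst-case factor per sweep* of (1.2) is
$$\mathcal R(\alpha,\rho)=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x^k-x^*\|^2\big)^{m/(2k)}.$$
The supremum is over all spaces with $m$ blocks, all $q$-contractions and all $x^{-1},x^0$. The *number of sweeps per digit* is $1/(1-\mathcal R)$, and is infinite if $\mathcal R\ge1$.

We need an estimate of the Lebesgue function of trigonometric interpolation.

**Lemma 2.1.** *If $0<\phi\le\pi/2$ and $s=2\sin\phi$, then*
$$\frac s{2m}\sum_{r=0}^{m-1}\csc\frac{\phi+\pi r}m\ge1+\lambda_ms.$$

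*Proof.* The function $\csc\phi-1/\phi$ increases on $(0,\pi/2]$, so it is at most $1-2/\pi<2/5$. Hence the term $r=0$ contributes at least $\sin\phi/\phi\ge1-s/5$.

Pair $r$ with $m-r$ and use the convexity of $\csc$ on $(0,\pi)$. The other terms then contribute at least $cs$, where $c=\frac1{2m}\sum_{r=1}^{m-1}\csc(\pi r/m)$. From $\csc t\ge1$ we get $c\ge1/4$. From $\csc t\ge1/t$ we get
$$c\ge\frac1{2\pi}\sum_{r=1}^{m-1}\frac1{\min(r,m-r)}\ge\frac1\pi\ln\frac m2 .$$
Therefore $c-1/5\ge\lambda_m$. ∎

## 3 A nonlinear triangular truncation inequality

### 3.1 Statement of the inequalities

**Theorem 3.1.** *Let $T:\mathcal Z\to\mathcal Z$ be $L$-Lipschitz. For every permutation $\sigma$, all $x,x'$, and $\xi\in\{x,x'\}$,*
$$\|T^\sigma(x,x')-T\xi\|\le\Lambda_mL\|x'-x\|.\tag{3.1}$$
*The constant $\Lambda_m$ cannot be replaced by a number below $\lambda_m$, even for linear maps with two-dimensional blocks.*

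**Theorem 3.2.** *Let $T$ be $L$-Lipschitz, let $x$ be fixed, and let $\sigma$ be a uniform random permutation. Suppose that $P_{\sigma(i)}x'$ is a function of $\sigma(1),\dots,\sigma(i)$ for each $i$. Then, for $\xi=x$ and for $\xi=x'$,*
$$\mathbb E\|T^\sigma(x,x')-T\xi\|^2\le 6^2L^2\,\mathbb E\|x'-x\|^2.\tag{3.2}$$

### 3.2 Proofs

*Proof of Theorem 3.1.* We prove (3.1) here, and the last assertion at the end of Section 4. We may assume that $\sigma$ is the identity and that $L\|x'-x\|=1$.

Put $y_i=Tx^{(i)}$ for $0\le i<m$, and $b_l=L^2\|P_l(x'-x)\|^2$. Since the blocks are orthogonal,
$$\|y_j-y_i\|^2\le\sum_{i<l\le j}b_l\quad(0\le i<j<m),\qquad \sum_lb_l=1.\tag{3.3}$$
Close this path by a straight segment:
$$y_{m-1+l}=y_{m-1}+\tfrac l{m+1}(y_0-y_{m-1}),\qquad 0\le l\le m+1 .$$
We obtain a cycle of length $n=2m$. It has $m-1$ original edges and $m+1$ straight edges, and each straight edge has length at most $1/(m+1)$.

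Let $D_d=\sum_{i\bmod n}\|y_{i+d}-y_i\|^2$. For $1\le d\le m$, split each difference into the sum of its original edges and the sum of its straight edges. The original edges of an arc of length $d$ are consecutive, and each edge lies in $d$ arcs. By (3.3), the original parts have total squared norm at most $d$. By the Cauchy–Schwarz inequality, the straight parts have total squared norm at most $d^2/m$. Hence
$$D_d\le\big(\sqrt d+d/\sqrt m\big)^2\le d\big(1+3\sqrt{d/m}\big).$$
It follows that $\sum_{d\le m}D_d/d^2\le\ln m+7$ and $\sum_{d\le m}D_d\le n^2$.

In the complexification of $\mathcal Z$, write $y_j=\sum_{r=0}^{n-1}\omega^{rj}\hat y_r$ with $\omega=e^{2\pi\mathrm i/n}$. Apply Parseval's identity to $y_{j+d}-y_j$, and to the indicator of $r$ consecutive residues. This gives
$$D_d=4n\sum_r\sin^2\frac{\pi rd}n\,\|\hat y_r\|^2,\qquad \sum_{d=1}^{n-1}\frac{\sin^2(\pi rd/n)}{\sin^2(\pi d/n)}=r(n-r).$$
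Since $D_d=D_{n-d}$ and $\csc^2t\le t^{-2}+1$ on $(0,\pi/2]$,
$$\sum_rr(n-r)\|\hat y_r\|^2=\frac1{4n}\sum_{d=1}^{n-1}\frac{D_d}{\sin^2(\pi d/n)}\le\frac1{2n}\sum_{d=1}^mD_d\Big(\frac{n^2}{\pi^2d^2}+1\Big)\le\frac n{2\pi^2}(\ln m+17).$$
Also $\sum_{r=1}^{n-1}\frac1{r(n-r)}\le\frac2n(\ln m+1.7)$. The Cauchy–Schwarz inequality yields
$$\sum_{r\ne0}\|\hat y_r\|\le\frac1\pi\sqrt{(\ln m+17)(\ln m+1.7)}\le\frac{\ln m}\pi+3.\tag{3.4}$$

The operator $U=\sum_{j=0}^{m-1}\omega^jP_{j+1}$ is unitary, and
$$T^\sigma(x,x')=\sum_{j=0}^{m-1}P_{j+1}y_j=\hat y_0+\sum_{r\ne0}U^r\hat y_r .$$
Finally, $\hat y_0$ is a convex combination of $y_0,\dots,y_{m-1}$, each of which is within distance $1$ of $T\xi$. Together with (3.4), this proves (3.1). ∎

*Proof of Theorem 3.2.* Put $n_0=m$, $n_{l+1}=\lfloor n_l/2\rfloor$ and $i_l=m-n_l$. Phase $l$ consists of the steps $i_l<i\le i_{l+1}$. Let
$$a_l^2=L^2\,\mathbb E\|x^{(i_{l+1})}-x^{(i_l)}\|^2,\qquad\text{so that}\qquad \sum_la_l^2=L^2\,\mathbb E\|x'-x\|^2 .$$
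Suppose a vector $v$ is determined by $\sigma(1),\dots,\sigma(k)$, and let $i>k$. Conditionally, $\sigma(i)$ is uniform on the $m-k$ remaining blocks. Therefore
$$\mathbb E\|P_{\sigma(i)}v\|^2\le\mathbb E\|v\|^2/(m-k).\tag{3.5}$$

For a step $i$ in phase $l$, write
$$Tx^{(i-1)}-Tx=\big(Tx^{(i-1)}-Tx^{(i_l)}\big)+\sum_{t<l}\big(Tx^{(i_{t+1})}-Tx^{(i_t)}\big).$$
Apply $P_{\sigma(i)}$ and sum over the phase, which has $n_l-n_{l+1}\le n_{l+1}+1$ steps. For the first term use (3.5) with $k=i-1$, so that $m-k\ge n_{l+1}+1$. Its contribution has mean square at most $a_l^2$. For the term with index $t$ use $k=i_{t+1}$. Its contribution has mean square at most $(n_l/n_{t+1})a_t^2\le2^{t+1-l}a_t^2$.

So the part of $T^\sigma(x,x')-Tx$ belonging to phase $l$ has root mean square at most
$$a_l+\sum_{t<l}2^{(t+1-l)/2}a_t .$$
These parts are mutually orthogonal. Young's convolution inequality gives (3.2) for $\xi=x$, with the constant $1+(1-2^{-1/2})^{-1}=3+\sqrt2$ in place of $6$. Passing to $\xi=x'$ adds at most $1$. ∎

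### 3.3 Connections to other results

For matrices, the order $\ln m$ is due to Kwapień and Pełczyński [11], and the factor $1/\pi$ to Angelos, Cowen and Narayan [12]. Oswald [9] used triangular truncation to analyse successive over-relaxation. Oswald and Zhou [10] showed that random reordering removes the logarithm for linear systems.

The matrix theorem does not apply directly to a nonlinear map, because the different blocks see different Jacobians. Our proof uses only the increment condition (3.3), which is the one in the Rademacher–Menshov theorem. The derivation of (3.4) follows the idea of Bernstein's theorem on absolutely convergent Fourier series. See [15] for both.

## 4 Coordinate descent without inertia

### 4.1 The threshold for convergence

In the next theorem, $\Lambda=\Lambda_m$ for an arbitrary sweeping order. For the reshuffled order one may take $\Lambda=6$, and squared norms are then understood in expectation.

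**Theorem 4.1.** *Let $T$ be a $q$-contraction, let $\alpha=0$, and suppose that*
$$(\kappa-1)\Lambda^2\rho^2<1-\rho .$$
*Put $\theta=q^2\Lambda^2\rho^2/(1-\rho)$. Then each sweep of (1.2) multiplies $\|x-x^*\|^2$ by at most $1-\rho(1-q^2-\theta)<1$. For $\rho=1/(2\Lambda\sqrt\kappa)$, this factor is at most $1-1/(4\Lambda\kappa^{3/2})$.*

**Theorem 4.2.** *Let $\alpha=0$. In each of the following cases $\mathcal R(0,\rho)>1$, and divergence occurs for a linear $q$-contraction of $\mathbb C^m$.*

*(i) The order is cyclic, $2(\kappa-1)\lambda_m\ge1$, and $(\kappa-1)\lambda_m^2\rho^2>1-\rho$.*

*(ii) The order is reshuffled and $\rho\ge20/\sqrt\kappa$.*

The condition $2(\kappa-1)\lambda_m\ge1$ holds if $\kappa\ge11$. It also holds for each fixed $q$ when $m$ is large. Since $\Lambda_m$ and $\lambda_m$ both equal $\frac1\pi\ln m+O(1)$, the two theorems give the threshold stated in the introduction.

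The map $T=qI$ shows that $\mathcal R(0,\rho)\ge1-\rho/\kappa$. For $\kappa\ge11$, Theorem 4.2 therefore gives, for every $\rho$,
$$1-\mathcal R(0,\rho)\le\frac1{\lambda_m\kappa\sqrt{\kappa-1}}\ \ \text{(cyclic)},\qquad 1-\mathcal R(0,\rho)\le\frac{20}{\kappa^{3/2}}\ \ \text{(reshuffled)}.$$
With Theorem 4.1, this proves the first two rows of the table.

### 4.2 Proofs

*Proof of Theorem 4.1.* Translate so that $x^*=0$. The hypothesis says that $0<\theta<1-q^2$. A sweep from $x$ to $x'$ satisfies $x'=(1-\rho)x+\rho y$, where $y=T^\sigma(x,x')$. Hence
$$\|x'\|^2=(1-\rho)\|x\|^2+\rho\|y\|^2-\frac{1-\rho}\rho\|x'-x\|^2 .$$
By (3.1), or by (3.2) after taking conditional expectations,
$$\|y\|^2\le\frac{\|Tx\|^2}{1-\theta}+\frac{\|y-Tx\|^2}\theta\le\frac{q^2}{1-\theta}\|x\|^2+\frac{1-\rho}{\rho^2}\|x'-x\|^2 .$$
Thus $\|x'\|^2\le\big(1-\rho\frac{1-q^2-\theta}{1-\theta}\big)\|x\|^2$, which gives the first assertion. For $\rho=1/(2\Lambda\sqrt\kappa)$ we have $\theta\le1/(2\kappa)$, which gives the second. ∎

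The following criterion allows inertia, and will be used again in Section 5. Put
$$H(z)=\rho\,\frac{(1+\alpha)z-\alpha}{(z-1)(z-\alpha)}.$$

**Lemma 4.1.** *Let $|\zeta|=1$ and $\zeta^m\ne1$. For $r$ modulo $m$, put $z_r=\zeta e^{2\pi\mathrm ir/m}$ and $A_r=H(z_r)/m$. If*
$$\Big|1+\sum_rA_r\Big|<q\sum_r|A_r|,\tag{4.1}$$
*then (1.2) in cyclic order has an exponentially growing trajectory for some linear $q$-contraction of $\mathbb C^m$.*

*Proof.* By continuity, we may move $\zeta$ slightly so that $|\zeta|>1$ and (4.1) still holds. The sums $\sum_rt_rA_r$ with $|t_r|\le q$ fill the disc of radius $q\sum_r|A_r|$. So we can choose such $t_r$ with $\sum_r(t_r-1)A_r=1$.

Let $v_r$ have coordinates $e^{-2\pi\mathrm ir(j-1)/m}$, $1\le j\le m$. These vectors are orthogonal, so $Tv_r=t_rv_r$ defines a $q$-contraction. Set
$$x^k=-\frac\rho m\sum_r\frac{z_r^{k+1}}{(z_r-1)(z_r-\alpha)}\,v_r .$$
Then
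$$w^k=-\sum_rA_rz_r^kv_r,\qquad x^{k+1}-w^k=-\frac\rho m\sum_rz_r^kv_r .$$
Since $j_k\equiv k+1\pmod m$, the last vector equals $-\rho\zeta^k$ in coordinate $j_k$ and vanishes elsewhere. Coordinate $j_k$ of $Tw^k-w^k$ is $-\zeta^k\sum_r(t_r-1)A_r=-\zeta^k$. Thus $(x^k)$ satisfies (1.2), and $\|x^k\|=|\zeta|^k\|x^0\|$ with $x^0\neq0$. ∎

*Proof of Theorem 4.2.* (i) Put $s=1/((\kappa-1)\lambda_m)\le2$. Write $s=2\sin\phi$ with $0<\phi\le\pi/2$, and take $\zeta=e^{2\mathrm i\phi/m}$. Here $H(z)=\rho/(z-1)$, so $\sum_rA_r=\rho/(\zeta^m-1)$. Since $|\zeta^m-1|=s$,
$$s^2\Big|1+\sum_rA_r\Big|^2=|\zeta^m-1+\rho|^2=\rho^2+(1-\rho)s^2 .$$
By Lemma 2.1,
$$sq\sum_r|A_r|\ge q\rho(1+\lambda_ms)=\rho/q .$$
So (4.1) holds if $(1-\rho)s^2<\rho^2/(\kappa-1)$, which is the hypothesis.

(ii) If $\rho>2$, take $T=0$. Otherwise $20\nu\le\rho\le2$, so $\nu\le1/10$. Put
$$a=-\mathrm iq,\qquad b=q^2-\mathrm iq\nu,\qquad c=b-a,\qquad Tx=ax+c\,\operatorname{av}(x)\mathbf 1,$$
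where $\operatorname{av}(x)$ is the average of the coordinates. The map $T$ is normal with eigenvalues $a$ and $b$, both of modulus $q$.

During a sweep started at $\mathbf 1$, each step replaces $t=\operatorname{av}(x)-1$ by $(1+\rho c/m)t-\rho(1-b)/m$. By symmetry and the independence of the sweeps, $x^0=\mathbf 1$ gives $\mathbb Ex^{nm}=\chi^n\mathbf 1$, where
$$\chi=1-\rho(1-b)S,\qquad S=\frac1m\sum_{j=0}^{m-1}(1+\rho c/m)^j .$$
We have $0\le\operatorname{Re}c\le1$ and $0.89\le\operatorname{Im}c\le1$. Hence $\psi=\arg(1+\rho c/m)$ lies in $[0.4\rho/m,\rho/m]$.

The terms of $S$ have increasing moduli, and their arguments lie in $[0,2]$. Pairing $j$ with $m-1-j$ shows that
$$2\ge\arg S\ge(m-1)\psi/2\ge\rho/10\ge2\nu>\arcsin\nu .$$
Since $\arg(1-b)=\pi/2-\arcsin\nu$, it follows that $\operatorname{Re}((1-b)S)<0$. Therefore $|\chi|>1$. ∎

*End of the proof of Theorem 3.1.* Suppose (3.1) held for all linear maps of $\mathbb C^m$ with a constant $0<\Lambda<\lambda_m$. The proof of Theorem 4.1 would then apply to these maps with that constant. Take $\kappa=11$, and choose $\rho$ with $10\Lambda^2\rho^2<1-\rho<10\lambda_m^2\rho^2$. This contradicts Theorem 4.2(i). ∎

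## 5 Coordinate descent with inertia

### 5.1 The gain from inertia

Without inertia, the evaluation points in a sweep make $m$ orthogonal jumps. This produces a relative error of order $\rho\ln m$, while a contraction tolerates only a relative error of order $\nu$.

With $\alpha$ close to $1$, each jump is spread over many sweeps, and the evaluation points lie nearly on a line. Put
$$\beta=1-\alpha,\qquad \gamma=m\beta,\qquad \eta=\rho/\beta .$$
Then $\gamma$ is the friction per sweep and $\eta$ is the effective step. The relative error falls to order $\gamma\eta$, and stability requires $\eta\lesssim\gamma$. These constraints suggest $\eta\asymp\gamma\asymp\kappa^{-1/4}$. The next two theorems confirm this choice.

**Theorem 5.1.** *Let $T$ be a $q$-contraction, and choose*
$$\alpha=1-\frac1{4m\kappa^{1/4}},\qquad \rho=\frac1{320\,m\sqrt\kappa}.$$
*For every sweeping order, the iterates (1.2) with $x^{-1}=x^0$ satisfy*
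$$\|x^k-x^*\|^2\le3\sqrt\kappa\,\Big(1-\frac1{320\,m\kappa^{5/4}}\Big)^k\|x^0-x^*\|^2 .$$
*For arbitrary $x^{-1}$, the same rate holds with a different prefactor.*

**Theorem 5.2.** *There is an absolute constant $C$ such that, in cyclic order,*
$$\mathcal R(\alpha,\rho)\ge1-C\kappa^{-5/4}$$
*for all $m\ge2$, $0<q<1$, $0\le\alpha<1$ and $\rho>0$. Moreover, for fixed $\alpha$ and $\rho$, we have $\mathcal R(\alpha,\rho)>1$ when $q$ is close enough to $1$.*

These theorems give the last row of the table. The second also shows that no constant parameters make (1.2) converge in cyclic order for all nonexpansive maps. Such maps can still be treated by regularization.

**Corollary 5.1.** *Let $T$ be nonexpansive with a fixed point within distance $R$ of $x^0=x^{-1}$, and let $0<\varepsilon\le1/2$. Apply Theorem 5.1 to $T_\varepsilon=(1-\varepsilon)T+\varepsilon x^0$. For every sweeping order, $\|x^k-Tx^k\|\le3\varepsilon R$ after $O(\varepsilon^{-5/4}\ln(1/\varepsilon))$ sweeps, with an absolute implied constant.*

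### 5.2 Proofs of convergence

*Proof of Theorem 5.1.* Let $x^*=0$ and $\tau=\eta/m$. The parameters satisfy
$$\gamma=\frac{\sqrt\nu}4,\qquad \eta=\frac\gamma{20}\le\frac1{80},\qquad \tau=\frac\beta{20}\le\frac1{160},\qquad \rho=\gamma\tau=m\beta\tau .$$
Put $S_k=\sum_{0\le i<k}(P_{j_i}-I/m)$. Every sweep is a permutation, so $\|S_k\|\le1$. This is the only property of the order that we use. Define
$$u^k=w^k-Tw^k,\qquad \delta^k=u^{k+1}-u^k,\qquad d^k=x^k-x^{k-1},$$
$$e^k=d^k+(\tau I+\rho S_k)u^k,\qquad z^k=x^k+\frac\alpha\beta d^k+\eta S_ku^k .$$
We omit the index $k$, mark index $k+1$ by $+$, and write $\Delta$ for the increment in one step. From $d^+=\alpha d-\rho P_{j_k}u$ we obtain
$$e^+=\alpha e+\beta\rho S_ku+(\tau I+\rho S_{k+1})\delta,\tag{5.1}$$
$$z^+=z-\tau u+\eta S_{k+1}\delta,\tag{5.2}$$
$$\Delta w=\alpha^2\big(e-\tau u-\rho S_ku\big)-(1+\alpha)\rho P_{j_k}u.\tag{5.3}$$

*Step 1: the residual varies slowly.* Since $(1-\alpha^2)\tau\le2\rho/m\le\rho$, (5.3) gives
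$$\|\Delta w+\tau u\|\le\|e\|+4\rho\|u\| .$$
Nonexpansiveness of $T$ gives $\|\delta\|^2\le2\langle\delta,\Delta w\rangle$. Also $2\langle\delta,u\rangle=\Delta\|u\|^2-\|\delta\|^2$. Therefore
$$\tau\Delta\|u\|^2+(1-\tau)\|\delta\|^2\le2\|\delta\|\big(\|e\|+4\rho\|u\|\big)\le\tfrac12\|\delta\|^2+4\|e\|^2+64\rho^2\|u\|^2 .$$
By (5.1), $\|e^+\|\le\alpha\|e\|+\beta(\rho\|u\|+\|\delta\|/10)$. Convexity of the square yields
$$\beta^{-1}\Delta\|e\|^2\le-\|e\|^2+2\rho^2\|u\|^2+\tfrac1{50}\|\delta\|^2 .$$
Hence $W=\tau\|u\|^2+5\beta^{-1}\|e\|^2$ satisfies
$$\Delta W\le-\tfrac13\|\delta\|^2-\|e\|^2+74\rho^2\|u\|^2.\tag{5.4}$$

*Step 2: the distance to the fixed point.* We have $z-w=(\alpha^2/\beta)d+\eta S_ku$ and $\|d\|\le\|e\|+2\tau\|u\|$. Thus
$$\max\{\|z-w\|,\|z-x\|\}\le\beta^{-1}\|e\|+\tfrac18\|u\|.\tag{5.5}$$
The inequality $\|Tw\|\le q\|w\|$ reads $2\langle u,w\rangle\ge\|u\|^2+\nu^2\|w\|^2$. Using $\|w\|^2\ge\frac12\|z\|^2-\|z-w\|^2$, and then (5.5), we get
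$$2\langle u,z\rangle\ge\tfrac12\|u\|^2+\tfrac{\nu^2}2\|z\|^2-3\|z-w\|^2\ge\tfrac25\|u\|^2+\tfrac{\nu^2}2\|z\|^2-\tfrac6{\beta^2}\|e\|^2 .$$
By (5.2),
$$\Delta\|z\|^2\le-2\tau\langle u,z\rangle+2\eta\|\delta\|\|z\|+2\tau^2\|u\|^2+2\eta^2\|\delta\|^2 .$$
The second term is at most $\frac{\tau\nu^2}4\|z\|^2+\frac{4\eta^2}{\tau\nu^2}\|\delta\|^2$. It follows that
$$\Delta\|z\|^2\le-\frac{\tau\nu^2}4\|z\|^2-\frac\tau3\|u\|^2+\frac{6\tau}{\beta^2}\|e\|^2+\frac{5\eta^2}{\tau\nu^2}\|\delta\|^2.\tag{5.6}$$

*Step 3: the Lyapunov function.* Let $K=1/(32\nu\tau)$ and
$$V=\|z\|^2+KW=\|z\|^2+\frac1{32\nu}\|u\|^2+\frac{25}{8\nu\beta^2}\|e\|^2 .$$
Our parameters give
$$74\rho^2K=\frac{74\tau}{512}\le\frac\tau6,\qquad \frac{6\tau}{\beta^2}=\frac3{200\tau}\le\frac K2,\qquad \frac{5\eta^2}{\tau\nu^2}=\frac1{1280\nu\tau}\le\frac K3 .$$
Adding $K$ times (5.4) to (5.6), we find
$$\Delta V\le-\frac{\tau\nu^2}4\|z\|^2-\frac\tau6\|u\|^2-\frac K2\|e\|^2\le-\frac{\tau\nu^2}4V .$$
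Here $\tau\nu^2/4=1/(320m\kappa^{5/4})$. By (5.5) and the Cauchy–Schwarz inequality, $\|x\|^2\le(1+\frac{8\nu}{25}+\frac\nu2)V\le2V$. This proves the rate for all initial points.

If $x^{-1}=x^0$, then $z^0=x^0$, $e^0=\tau u^0$ and $\|u^0\|\le2\|x^0\|$. So $V^0\le(1+\frac5{32\nu})\|x^0\|^2\le\frac32\sqrt\kappa\,\|x^0\|^2$. ∎

*Proof of Corollary 5.1.* The map $T_\varepsilon$ is a contraction with $\kappa\le1/\varepsilon$. Let $x_\varepsilon$ be its fixed point, and let $p$ be the given fixed point of $T$. Then $\|x_\varepsilon-p\|\le(1-\varepsilon)\|x_\varepsilon-p\|+\varepsilon R$, so $\|x_\varepsilon-p\|\le R$. Hence $\|x^0-x_\varepsilon\|\le2R$, and $\|x_\varepsilon-Tx_\varepsilon\|=\varepsilon\|x^0-Tx_\varepsilon\|\le2\varepsilon R$. Therefore $\|x^k-Tx^k\|\le2\|x^k-x_\varepsilon\|+2\varepsilon R$, and Theorem 5.1 applies. ∎

### 5.3 Proof of optimality

*Proof of Theorem 5.2.* By enlarging $C$, we may assume $\sqrt\kappa>48000$. Suppose that $\mathcal R(\alpha,\rho)\le1$. Put $\bar\gamma=\min\{\gamma,1\}$ and $\Gamma=1-\alpha^m$, so that $0<\Gamma\le\bar\gamma$.

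*Step 1: scalar maps.* Let $T=(1-\varphi)I$, where $\varphi\in\mathbb C$ and $|1-\varphi|\le q$. In the first block, one sweep acts on the pair $(x+\frac\alpha\beta d,\ d)$ by the matrix
$$\begin{pmatrix}1-\eta\varphi&\eta\varphi\alpha^2/\beta\\-\alpha^{m-1}\rho\varphi&\alpha^m+\alpha^{m+1}\eta\varphi\end{pmatrix}.$$
Write its eigenvalues as $1-Y_1$ and $1-Y_2$. Then
$$Y_1Y_2=\eta\varphi\Gamma,\qquad Y_1+Y_2=\Gamma+\eta\varphi(1-\alpha^{m+1}).\tag{5.7}$$
Since $|1-Y_i|\le\mathcal R\le1$, we have $\operatorname{Re}Y_i\ge0$ and $|Y_i|\le2$. We use three values of $\varphi$.

For $\varphi=1-q\le1/\kappa$, (5.7) gives $Y_1^{-1}+Y_2^{-1}\ge1/(\eta\varphi)$. So one root has $|Y_i|\le2\eta/\kappa$, and
$$\mathcal R\ge1-2\eta/\kappa.\tag{5.8}$$

For $\varphi=1$, (5.7) gives $\eta\Gamma\le4$.

Now take $\varphi=(1+\mathrm i)/1000$, which is admissible for our $\kappa$. Put $b=\eta\Gamma/1000\le1/250$. Since $1-\alpha^{m+1}\le2\Gamma$, we have $|Y_1+Y_2|\le t:=\Gamma+3b$. Therefore $\max_i|Y_i|\le t+|Y_1Y_2|^{1/2}\le t+1.2\sqrt b$. Both real parts are nonnegative, so
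$$b=\operatorname{Im}(Y_1Y_2)\le\operatorname{Re}(Y_1+Y_2)\max_i|Y_i|\le t\big(t+1.2\sqrt b\big).$$
This forces $\sqrt b\le2t\le2\Gamma+\frac12\sqrt b$. Hence $b\le16\Gamma^2$, and
$$\eta\le16000\,\bar\gamma.\tag{5.9}$$

*Step 2: coupled blocks.* For $z=e^{\mathrm i\theta}\ne1$ and $s=|z-1|$, direct calculation from $H(z)=\eta\big(\frac1{z-1}-\frac{\alpha^2}{z-\alpha}\big)$ gives
$$\operatorname{Re}H=-\frac{\rho(\beta+2\alpha^2+\alpha s^2)}{2(\beta^2+\alpha s^2)},\qquad \operatorname{Im}H=-\frac{\rho\sin\theta\,(\beta+\alpha s^2)}{s^2(\beta^2+\alpha s^2)},\qquad |H|^2=\rho^2\,\frac{s^{-2}+\alpha(1+\alpha)}{\beta^2+\alpha s^2}.\tag{5.10}$$
Thus $\operatorname{Re}H<0$, $\operatorname{Im}H$ has the sign of $-\sin\theta$, and $|H|$ decreases in $s$.

In Lemma 4.1 take $\zeta=e^{\mathrm i\theta}$ with $0<\theta\le\theta_0:=\bar\gamma/(2m)$. Put
$$a=|A_0|,\qquad S=\sum_{r=1}^{\lfloor m/2\rfloor}A_{-r},\qquad N=\sum_{r=1}^{\lfloor m/2\rfloor}|A_{-r}|,\qquad N'=\sum_{r=1}^{\lceil m/2\rceil-1}|A_r| .$$
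By (5.10), $A_0$ lies in the third quadrant, $S$ lies in the second, and $N'\le N$. Since $\theta\le\beta/2$ and $\beta+2\alpha^2\le2$,
$$\frac{|\operatorname{Re}A_0|}{|\operatorname{Im}A_0|}=\tan\frac\theta2\,\Big(1+\frac{2\alpha^2}{\beta+\alpha s^2}\Big)\le\frac2\beta\tan\frac\beta4<\frac1{\sqrt3}.$$
Hence $|\operatorname{Re}A_0|\le a/2$, and
$$|1+A_0+S|^2\le1+|A_0+S|^2\le1+a^2+N^2+aN .$$
Because $\mathcal R\le1$, inequality (4.1) fails. So
$$|1+A_0+S|\ge q(a+N+N')-N'\ge(2q-1)(a+N).$$
As $(2q-1)^2\ge1-4/\kappa$, the last two displays imply
$$aN\le1+\frac4\kappa(a+N)^2\qquad(0<\theta\le\theta_0).\tag{5.11}$$

As $\theta\to0$, $a$ tends to infinity and $N$ stays bounded. At $\theta_0$, (5.10) and (5.9) give $a\le3\eta/\bar\gamma\le48000<\sqrt\kappa$. By continuity, $a=\sqrt\kappa(1+N)$ for some $\theta$. At that point (5.11) gives $\sqrt\kappa\,N\le17(1+N)$, so $N\le18/\sqrt\kappa$.

On the other hand, $|z_{-1}-1|\le2\pi/m$, and (5.10) gives $|H|\ge\rho/(s(\beta+s))$. Therefore
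$$N\ge|A_{-1}|\ge\frac{\eta\gamma}{2\pi(\gamma+2\pi)}\ge\frac{\eta\bar\gamma}{46}.$$
Combining these bounds with (5.9), we obtain $\eta^2\le16000\cdot46\cdot18/\sqrt\kappa$. Thus
$$\eta\le4000\,\kappa^{-1/4}.\tag{5.12}$$
Now (5.8) proves the first assertion. For fixed $\alpha$ and $\rho$, (5.12) fails when $\kappa$ is large, which proves the second. ∎

## 6 Application to composite optimization

In this section $n$ counts sweeps. The algorithms and the outlines of their analyses are known [5, 6, 8, 14]. The improved bounds come from Section 3.

### 6.1 The block proximal gradient algorithm

Let $\Phi(x)=f(x)+\sum_jg_j(x_j)$ be bounded below. Assume that $\nabla f$ is $L$-Lipschitz and that each $g_j$ is proper, lower semicontinuous and convex. Let $M>0$ be at least the Lipschitz constant of $\nabla_jf$ in the variable $x_j$, for every $j$. Starting from $x^0\in\operatorname{dom}\Phi$, each sweep performs
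$$x_j\leftarrow\operatorname{prox}_{g_j/M}\big(x_j-\nabla_jf(x)/M\big)$$
for each block in turn. Put
$$\Delta_n=\Phi(x^n)-\inf\Phi,\qquad G_n=\operatorname{dist}^2\big(0,\partial\Phi(x^n)\big),\qquad \bar L=(M+\Lambda L)^2/M .$$

**Theorem 6.1.** *For every sweeping order, the following hold with $\Lambda=\Lambda_m$ and $n\ge1$.*

*(i) Without any convexity of $f$, $\min_{1\le i\le n}G_i\le2\bar L\Delta_0/n$.*

*(ii) If $f$ is convex and every point of $\{\Phi\le\Phi(x^0)\}$ is within distance $R$ of a minimizer, then $\Delta_n\le\max\{\Delta_0,4\bar LR^2\}/n$.*

*(iii) If $\Phi$ is $\mu$-strongly convex, then $\Delta_n\le(1+\mu/\bar L)^{-n}\Delta_0$.*

*For the reshuffled order, the same bounds hold for $\mathbb E\Delta_n$ and $\mathbb EG_i$ with $\Lambda=6$.*

*Proof.* Consider a sweep from $x$ to $x'$. The descent lemma in each block gives $\Phi(x)-\Phi(x')\ge\frac M2\|x'-x\|^2$. The optimality conditions of the proximal steps give
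$$\nabla f(x')-(\nabla f)^\sigma(x,x')-M(x'-x)\in\partial\Phi(x').$$
By Theorem 3.1, this vector has norm at most $(M+\Lambda L)\|x'-x\|$. Hence
$$G_{n+1}\le2\bar L(\Delta_n-\Delta_{n+1}).\tag{6.1}$$
Summing (6.1) proves (i). The inequality $G_n\ge2\mu\Delta_n$ proves (iii).

In case (ii), $\Delta_n^2\le R^2G_n$, so $\Delta_n\ge\Delta_{n+1}+\Delta_{n+1}^2/(2\bar LR^2)$. Put $A=\max\{\Delta_0,4\bar LR^2\}$, so that $\Delta_1\le A$. If $n\ge1$ and $\Delta_{n+1}>A/(n+1)$, then $\Delta_n>A(n+3)/(n+1)^2\ge A/n$. Induction proves (ii).

For the reshuffled order, Theorem 3.2 and Minkowski's inequality give (6.1) in expectation. The rest is unchanged, with Jensen's inequality in (ii). ∎

The choice $M=\Lambda L$ gives $\bar L=4\Lambda L$. So a sweep in any order matches the standard guarantees for a full proximal gradient step up to a factor $O(\ln m)$, with $R$ as in (ii). A reshuffled sweep matches them up to an absolute factor. A logarithmic loss already occurs for successive over-relaxation on quadratics [9]. These bounds use the global constant $L$, so they are consistent with the gap in [13] between cyclic and random sampling with coordinatewise steps.

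### 6.2 A cyclic primal-dual splitting algorithm

Consider the inclusion $0\in Az+Bz$. Here $A=A_1\times\dots\times A_m$ has maximally monotone factors, and $B$ is monotone and $L$-Lipschitz. If $g$ and $h$ are block separable, the primal-dual optimality system of (1.1) has this form, with
$$z=(x,y),\qquad A=\partial g\times\partial h^*,\qquad Bz=(\nabla f(x)+D^*y,\,-Dx),\qquad L=\operatorname{Lip}(\nabla f)+\|D\| .$$
We use the extrapolation of [8]. Set $c^0=0$ and, with any permutation $\sigma_n$ in sweep $n$, compute
$$z^{n+1}=(I+\tau A)^{-1}\big(z^n-\tau B^{\sigma_n}(z^n,z^{n+1})-\tau c^n\big),\qquad c^{n+1}=Bz^{n+1}-B^{\sigma_n}(z^n,z^{n+1}).\tag{6.2}$$
The first equation is explicit when the blocks are computed in the order $\sigma_n$. Each block of $B$ is evaluated twice per sweep.

**Theorem 6.2.** *Suppose that $A+B$ has a zero and that $0<\tau<1/(2\Lambda_mL)$. Then $z^n$ converges to a zero of $A+B$. Moreover, the average $\bar z^n=\frac1n\sum_{i=1}^nz^i$ satisfies*
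$$\langle v,\bar z^n-z\rangle\le\frac{\|z^0-z\|^2}{2\tau n}\qquad\text{whenever }v\in(A+B)z .$$

*Proof.* Put $b=\tau\Lambda_mL<1/2$, $d^0=0$ and $d^n=z^n-z^{n-1}$. By Theorem 3.1, $\tau\|c^n\|\le b\|d^n\|$. By (6.2),
$$v^{n+1}:=-d^{n+1}/\tau+c^{n+1}-c^n\in(A+B)z^{n+1}.$$
Define
$$E_n(z)=\|z^n-z\|^2-2\tau\langle c^n,z^n-z\rangle+b\|d^n\|^2\ge(1-b)\|z^n-z\|^2 .$$
Expanding, and using $2\tau|\langle c^n,d^{n+1}\rangle|\le b\|d^n\|^2+b\|d^{n+1}\|^2$, gives
$$2\tau\langle v^{n+1},z^{n+1}-z\rangle\le E_n(z)-E_{n+1}(z)-(1-2b)\|d^{n+1}\|^2 .$$
By monotonicity, we may replace $v^{n+1}$ by $v$ on the left. Summation then proves the bound on $\bar z^n$.

If $z$ is a zero, take $v=0$. Then $E_n(z)$ decreases, $(z^n)$ is bounded, and $d^n$, $c^n$ and $v^n$ tend to zero. So $\|z^n-z\|$ converges for every zero $z$. The graph of $A+B$ is closed, so every cluster point is a zero. Hence the sequence converges. ∎

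## 7 Conclusion

Evaluating a Lipschitz map block by block along a sweep costs a factor $\frac1\pi\ln m+O(1)$ in the worst case, just as for a matrix. This determines the asymptotic step threshold for cyclic Krasnosel'skii–Mann iterations on contractions, and gives logarithmic bounds for two cyclic methods in composite optimization. For the scheme (1.2) with constant parameters in cyclic order, inertia lowers the worst-case number of sweeps per digit from $\kappa^{3/2}\ln m$ to $\kappa^{5/4}$, and no further. We have not determined the best rate for time-varying parameters, or whether $\kappa^{5/4}$ is also a lower bound for the inertial scheme under reshuffling.
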